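\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\core}{\mathit{core}}
\newcommand{\steps}{\mathit{steps}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\test}{\mathit{test}}
\newcommand{\ct}[1]{\mathsf{CT}^{\mathsf{core}}_{\leq #1}}
\newcommand{\cctaa}{\mathsf{CT}^{\mathsf{core}}_{\forall\forall}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Ptile}{\mathcal{P}_{\mathsf{tile}}}

\title{Uniform termination of the core chase\\ within two steps is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grahne and Onet showed that it is undecidable whether the core chase with a given set of tuple generating dependencies terminates on all instances. A natural response is to fix a number $k$ and ask for termination within $k$ steps. For the oblivious, semi-oblivious and standard chase the corresponding question is known to be decidable.

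We show that for the core chase it is {\sf coRE}-complete for every fixed $k\geq 2$. This holds for non-recursive sets of constant-free dependencies over unary and binary relations, and it also holds for a single (recursive) dependency. The threshold is exact, as the problem is $\Pi^p_2$-complete for $k=1$. Moreover, for each $k\geq2$ no algorithm separates the non-recursive sets that always stop within $k$ steps from those that sometimes need at least $\lfloor (k+3)^2/8\rfloor$ steps. The worst-case number of steps therefore cannot be approximated within any constant factor. We also determine the complexity of termination within any fixed number of steps on a given ground instance.
\end{abstract}

\noindent{\bf Keywords:} Core chase, Termination, Boundedness, Undecidability, Complexity

\section{Introduction}

The chase takes a database instance and a set of tuple generating dependencies (tgd's), and adds atoms until the dependencies are satisfied. Among its variations, the {\em core chase} of Deutsch, Nash and Remmel \cite{DNR} is the one that terminates exactly when a finite universal model exists. One step of the core chase repairs all current violations in parallel and then replaces the result by its core.

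In their comparison of the chase variations, Grahne and Onet \cite{GO13} proved that {\em uniform} termination of the core chase, meaning termination on all instances, is undecidable. The problem is stated to be {\sf coRE}-complete in \cite{GO13}; its exact degree is $\Pi^0_2$ \cite{GO18,CGLT}. Uniform termination is now known to be undecidable for the other variations too \cite{GM,CGLT}, even within a class of dependency sets that has decidable query answering \cite{LM}. It is also undecidable whether there exists a bound on the number of steps that is valid for all instances, already for full tgd's \cite{GMSV}. Conditions under which the core chase has such a bound are studied in \cite{OMCR}.

All of these undecidability results leave the number of steps open, and their reductions use long chase sequences to simulate long computations. In this paper we ask how short the sequences can be made before the theorem of Grahne and Onet fails. Suppose that a bound $k$ is given. Delivorias, Lecl\`ere, Mugnier and Ulliana \cite{DLMU18,DLMU21} call the resulting problem {\em $k$-boundedness}. They prove it decidable for the oblivious, semi-oblivious and standard chase, by showing that a violation of the bound can be observed on a small instance. Their results do not cover the core chase, and to our knowledge this case has remained open.

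We settle it for every $k$. The table gives the complexity of deciding whether the core chase with a set $\Sigma$ of tgd's stops within $k$ steps.

\begin{center}
\begin{tabular}{llll}
 & Given ground instance, & Given ground instance, & \\
Steps & data complexity & combined complexity & All instances\\
\hline\hline
$k=0$ & in {\sf PTIME} & $\Pi^p_2$-complete & {\sf NP}-complete\\
$k=1$ & in {\sf PTIME} & $\Pi^p_2$-complete & $\Pi^p_2$-complete\\
fixed $k\geq2$ & {\sf NP}-complete & {\sf NEXPTIME}-complete & {\sf coRE}-complete\\
\hline
\end{tabular}
\end{center}

The first row follows from \cite{GO13,CM}, and the other two are proved here. The main result is the last entry. It holds for non-recursive sets, for which termination itself is never in doubt. For $k=2$ we use twelve fixed tgd's, and only a conjunction of atoms added to their bodies depends on the input. The chase then always stops within three steps, and it is undecidable whether the third step is ever needed. For larger $k$ the same construction gives a gap between $k$ and $\lfloor (k+3)^2/8\rfloor$ steps.

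Two steps leave no time for the dependencies to simulate a computation, so the work has to be done by taking the core. We give dependencies for which the core chase stops early if a constraint satisfaction problem defined on the instance has a solution. The difficulty is to make this problem encode a tiling on a directed path, and yet keep it solvable on {\em every} graph when the plane can be tiled. In \cite{GO13} cyclic instances are disposed of by computing a transitive closure, which cannot be done in a bounded number of steps. Instead we let a solution fold an arbitrary graph onto one of its shortest paths. On a directed path the only folding that fixes both ends is the identity, and the tiling constraints remain in force.

Related undecidability results are known for the equivalence of second-order tgd's \cite{FPSS} and for homomorphisms between first-order definable structures \cite{KLOT}. Those settings provide equalities between terms, key constraints or negation, none of which is available here.

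\subsubsection*{Paper outline}

Section~\ref{prelim} fixes the notation and characterizes the number of core chase steps. Section~\ref{first} treats the first step. Section~\ref{patterns} translates constraint problems into dependencies and derives the bounds for a given instance. Section~\ref{undec} proves the main theorem, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\noindent{\bf Instances and cores}.
An {\em instance} is a finite set of atoms over constants and nulls. It is {\em ground} if it has no nulls. Homomorphisms are the identity on constants. We write $I\to J$ if there is a homomorphism from $I$ to $J$, and $I\equiv J$ if also $J\to I$. Every instance $J$ has a subinstance $\core(J)$ such that $J$ retracts onto $\core(J)$ and every endomorphism of $\core(J)$ is an automorphism. If $I\equiv J$, then their cores are isomorphic \cite{FKP,HN}.

\medskip\noindent{\bf Dependencies}.
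A tgd has the form $\alpha(\bar x,\bar y)\rightarrow\exists\bar z\,\beta(\bar x,\bar z)$, where the {\em body} $\alpha$ and the {\em head} $\beta$ are conjunctions of atoms. Our upper bounds allow constants in tgd's, and our lower bounds do not use them. A finite set $\Sigma$ of tgd's is {\em non-recursive} if the relation symbols can be ranked so that, in each tgd, every head symbol has a higher rank than every body symbol. A {\em model of $I$ and $\Sigma$} is an instance $M$ with $I\to M$ and $M\models\Sigma$. For ground $I$ the first condition means $I\subseteq M$. If $M\models\Sigma$, then $\core(M)\models\Sigma$, as one sees by applying the retraction to the witnesses.

\medskip\noindent{\bf The chase}.
A {\em trigger} on $I$ is a pair $(\xi,h)$, where $\xi\in\Sigma$ and $h$ maps the body of $\xi$ into $I$. It is {\em active} on $J\supseteq I$ if no extension of $h$ maps the head into $J$. {\em Firing} it adds the image of the head, with fresh nulls for the existential variables. We will use the following observation several times.
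\begin{itemize}
\item[$(*)$] Let $J'$ arise from $J$ by firing some triggers on $J$. Let $K\subseteq K'$, and suppose that no trigger on $K$ is active on $K'$. Then every homomorphism $g:J\to K$ extends to a homomorphism $J'\to K'$.
\end{itemize}
Indeed, the nulls created by $(\xi,h)$ can be sent to the witnesses for $(\xi,g\circ h)$ in $K'$.

The {\em core chase sequence} starts with $I_0=I$. If $I_j\models\Sigma$, the chase has stopped and we put $I_{j+1}=I_j$. Otherwise $I_{j+1}$ is the core of the instance obtained by firing all active triggers on $I_j$. Let $\steps_\Sigma(I)$ be the least $j$ with $I_j\models\Sigma$, or $\infty$ if there is none. We define
\[
\steps(\Sigma)=\sup_I\,\steps_\Sigma(I),
\qquad
\ct{k}=\{\Sigma : \steps(\Sigma)\leq k\}.
\]
Here $I$ ranges over all instances, so it may contain nulls and atoms over any relation symbol. Each $\ct{k}$ is contained in the class $\cctaa$ of \cite{GO13}, which consists of the sets whose core chase terminates on all instances.

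It is convenient to postpone the core computations. Let $\Ch^0(I)=I$, and obtain $\Ch^{j+1}(I)$ by firing every trigger on $\Ch^j(I)$, active or not, that has not been fired before. We call this {\em round} $j+1$. The next lemma is a step-by-step form of the completeness argument in \cite{DNR}.

\begin{lemma}\label{rounds}
Let $k\geq1$. Then $\steps_\Sigma(I)\leq k$ if and only if some subinstance of $\Ch^k(I)$ is a model of $I$ and $\Sigma$.
\end{lemma}

\begin{proof}
Applying $(*)$ in both directions gives $I_j\equiv\Ch^j(I)$, by induction on $j$. If $I_k\models\Sigma$, then $\core(\Ch^k(I))$ is isomorphic to $\core(I_k)$ and is the required model.

Conversely, let $M\subseteq\Ch^k(I)$ be a model. Applying $(*)$ repeatedly with $K=K'=M$ gives $\Ch^k(I)\to M$, so $M\equiv I_k$. Either the chase stopped at $I_0$, or $I_k$ is a core. In the latter case $I_k$ is isomorphic to $\core(M)$, which satisfies $\Sigma$.
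\end{proof}

Membership in $\ct{k}$ depends only on ground instances. To see this, replace the nulls of $I$ by fresh constants, take a model as in Lemma~\ref{rounds}, and rename the constants back. For $k=0$ the claim is immediate.

\section{Complexity of the first step}\label{first}

We have $\steps_\Sigma(I)=0$ when there is no active trigger on $I$. By \cite[Theorem~1]{GO13} this is polynomial in data complexity and $\Pi^p_2$-complete in combined complexity. We have $\Sigma\in\ct{0}$ when every tgd in $\Sigma$ is valid. This is conjunctive query containment, which is {\sf NP}-complete \cite{CM}.

For one step, the instance whose core is taken can already be exponentially large. Nevertheless the problems stay in the second level of the polynomial hierarchy.

\begin{theorem}\label{one}
\leavevmode
\begin{enumerate}
\item Given $\Sigma$ and a ground instance $I$, testing whether $\steps_\Sigma(I)\leq1$ is $\Pi^p_2$-complete. For fixed $\Sigma$ it is polynomial.
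\item The membership problem for $\ct{1}$ is $\Pi^p_2$-complete. If $\Sigma\notin\ct{1}$ and all bodies have at most $b$ atoms, then $\steps_\Sigma(I)>1$ for some $I$ with at most $b^2+b$ atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the decomposition into blocks familiar from data exchange \cite{FKP}. Let $I$ be ground and $J=\Ch^1(I)$. For a trigger $\tau$ on $I$, let $B_\tau$ be the image of the head produced by firing $\tau$. Distinct blocks $B_\tau$ have no nulls in common. We name each null by its trigger and its existential variable.

A {\em probe} consists of a set $T$ of at most $b$ triggers on $I$ and a trigger $(\xi,h)$ on $I\cup B_T$, where $B_T=\bigcup_{\tau\in T}B_\tau$. A {\em repair} of the probe is a homomorphism $e:I\cup B_T\to J$ such that $(\xi,e\circ h)$ is not active on $J$. We claim that $\steps_\Sigma(I)\leq1$ if and only if every probe has a repair.

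If $M\subseteq J$ is a model of $I$ and $\Sigma$, then any homomorphism $J\to M$, which exists by $(*)$, restricts to a repair of every probe.

Conversely, suppose that all probes have repairs. Let $C=\core(J)$, let $\rho:J\to C$ be a retraction, and let $(\xi,h)$ be a trigger on $C$. Choosing one block for each body atom whose image is not in $I$ gives a probe. Extend its repair $e$ by the identity on the nulls of the other blocks. This is an endomorphism of $J$, so the restriction $\sigma$ of $\rho\circ e$ to $C$ is an automorphism of $C$. Let $h'$ extend $e\circ h$ and map the head of $\xi$ into $J$. Then $\sigma^{-1}\circ\rho\circ h'$ extends $h$ and maps the head into $C$. Thus $C\models\Sigma$, and the claim follows from Lemma~\ref{rounds}.

Probes have polynomial size and can be recognized in polynomial time. The existence of a repair is in {\sf NP}: guess $e$ and $h'$, and for each required atom of $J\setminus I$ guess a trigger that produces it. For fixed $\Sigma$ there are only polynomially many probes and guesses. This proves the upper bounds in part~1.

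Suppose now that a probe has no repair. Let $I'\subseteq I$ consist of the body images of the triggers in $T$, together with the atoms of $I$ used by $h$. Then $|I'|\leq b^2+b$. The probe is also a probe over $I'$, and it has no repair there because $\Ch^1(I')\subseteq J$. Quantifying universally over such small instances as well gives the upper bound in part~2.

For the lower bounds we move the instance used in \cite[Theorem~1]{GO13} into the head of a tgd. Let $\phi(\bar x,\bar y)$ be in 3CNF, with $\bar x$ non-empty. Deciding whether $\forall\bar x\exists\bar y\,\phi$ is true is $\Pi^p_2$-complete \cite{St}. Let $\Sigma$ consist of
\begin{align*}
\xi_1 &= S(v)\rightarrow\exists w,z_0,z_1\;
 N(w,z_0,z_1),N(w,z_1,z_0),N'(z_0,z_1),N'(z_1,z_0),
 \bigwedge_{(i,j,l)\in\{0,1\}^3\setminus\{(0,0,0)\}}\!\!\!\!\!\!F(z_i,z_j,z_l),\\
\xi_2 &= \bigwedge_{x\in\bar x}N(w,x,x')\rightarrow\exists\bar y,\bar y'\;
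 \bigwedge_{y\in\bar y}N'(y,y'),\;
 \bigwedge_{(l_1\vee l_2\vee l_3)\in\phi}F(l_1,l_2,l_3),
\end{align*}
where a negated variable is represented by its primed copy.

Suppose that the formula is true, and let $I$ be any instance. Clearly $\Ch^1(I)\models\xi_1$. A trigger for $\xi_2$ on $\Ch^1(I)$ that maps $w$ to an element of $I$ lies in $I$ and has been fired. Any other trigger for $\xi_2$ describes a truth assignment to $\bar x$ within one copy of the head of $\xi_1$, and is satisfied within that copy. Hence $\Ch^1(I)\models\Sigma$.

Suppose that the formula is false, and let $I=\{S(a)\}$. The head of $\xi_1$ has only one homomorphism into $\Ch^1(I)$, since exchanging $z_0$ and $z_1$ does not preserve $F$. So the only possible model inside $\Ch^1(I)$ is $\Ch^1(I)$ itself, and it violates $\xi_2$. This proves hardness in both parts.
\end{proof}

\section{Complexity of further steps}\label{patterns}

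The preceding proof depends on the blocks being independent. A second round can connect them. Consider
\begin{align*}
D(x),D(u) &\rightarrow \exists z\;X(z,x),U(z,u),\\
X(z,x),D(u) &\rightarrow U(z,u),\\
X(z,x),U(z,u),X(z',x'),U(z',u'),D(x),D(x'),E(x,x'),K(u,u') &\rightarrow C(z,z'),
\end{align*}
and an instance in which $E$ is a graph, $K$ is a triangle, and $D$ holds all vertices. Round~1 creates a null for each vertex $x$ and each colour $u$. Round~2 gives every null all colours. At the same time it connects two nulls of adjacent vertices by $C$, provided that their {\em initial} colours are compatible. Round~3 connects them regardless of the initial colours. A model must contain a null for each vertex, and these nulls must be connected along all edges. Such a selection exists after two rounds exactly when the graph is 3-colourable.

In this section we extend the example to other constraint problems, and iterate it in order to widen the gap between the two cases. The second tgd is a form of {\em flooding}, a device used in \cite{GMSV} and in the saturation rules of \cite{GO13}.

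\subsection{Constraint patterns}

Let $\mathbf S$ be a schema that contains a unary symbol $D$.

\begin{definition}
A {\em pattern} $\Pat$ over $\mathbf S$ consists of integers $m,r\geq1$ and finitely many {\em constraints}. A constraint $\gamma$ has a {\em scope} $\varphi_\gamma(\bar x,\bar x')$ and finitely many {\em options} $\psi(\bar x,\bar x',\bar u,\bar u')$. Here $\bar x,\bar x'$ have length $m$, and $\bar u,\bar u'$ have length $r$. Scopes and options are constant-free conjunctive queries over $\mathbf S$, in which equalities are allowed.

Let $I$ be an instance and $A=D^I$. The tuples in $A^m$ are called {\em addresses} and those in $A^r$ {\em values}. A pair of values $\bar b,\bar b'$ is {\em allowed for} $(\gamma,\bar a,\bar a')$ if $I\models\psi(\bar a,\bar a',\bar b,\bar b')$ for some option $\psi$ of $\gamma$.
\begin{enumerate}
\item A {\em solution on} $B\subseteq A$ is a function $f:B^m\to A^r$ such that $f(\bar a),f(\bar a')$ is allowed for $(\gamma,\bar a,\bar a')$ whenever $\bar a,\bar a'\in B^m$ and $I\models\varphi_\gamma(\bar a,\bar a')$.
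\item $I$ is {\em solvable} if there is a solution on $A$.
\item $I$ is {\em locally solvable} if some pair of values is allowed for $(\gamma,\bar a,\bar a')$ whenever $\bar a,\bar a'\in A^m$ and $I\models\varphi_\gamma(\bar a,\bar a')$.
\end{enumerate}
\end{definition}

Fix a pattern $\Pat$, a number of {\em levels} $L\geq1$, and a {\em delay} $c\geq1$. For $1\leq i\leq L$ we take new binary symbols $X^i_1,\ldots,X^i_m$, $U^i_1,\ldots,U^i_r$ and $W^i_2,\ldots,W^i_c$, and we let $W^i_1$ be another name for $X^i_1$. We also take new binary symbols $P^i_\gamma$ and $Q^i$ for $i<L$, and $C_\gamma$. We write $X^i(z,\bar x)$ for $X^i_1(z,x_1),\ldots,X^i_m(z,x_m)$, and use $U^i(z,\bar u)$ and $D(\bar x)$ similarly. For each constraint $\gamma$ and each of its options $\psi$, put
\[
\test^i_{\gamma,\psi}\;=\;X^i(z,\bar x),\,U^i(z,\bar u),\,X^i(z',\bar x'),\,U^i(z',\bar u'),\,D(\bar x),\,D(\bar x'),\,\varphi_\gamma(\bar x,\bar x'),\,\psi(\bar x,\bar x',\bar u,\bar u').
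\]
The set $\Sigma(\Pat,L,c)$ consists of the following tgd's, for all levels $i$, constraints $\gamma$ and options $\psi$ of $\gamma$.
\begin{align*}
D(\bar x),D(\bar u) &\rightarrow \exists z\;X^1(z,\bar x),U^1(z,\bar u) \tag{start}\\
W^i_j(z,x) &\rightarrow W^i_{j+1}(z,x) \qquad (1\leq j<c) \tag{wait}\\
W^i_c(z,x),D(u) &\rightarrow U^i_1(z,u),\ldots,U^i_r(z,u) \tag{flood}\\
\test^i_{\gamma,\psi},D(\bar y),D(\bar v) &\rightarrow \exists z''\;P^i_\gamma(z'',z),Q^i(z'',z'),X^{i+1}(z'',\bar y),U^{i+1}(z'',\bar v) \quad (i<L) \tag{next}\\
\test^L_{\gamma,\psi} &\rightarrow C_\gamma(z,z') \tag{last}
\end{align*}
Quantified variables of scopes and options are renamed apart and become body variables. Equalities are removed by identifying variables. The opening example is the case $L=c=1$. In general, each successful test below level $L$ starts a complete copy of the problem at the next level.

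A null created by (start) or (next) is {\em born} with a level, an address and an {\em initial value}. Its {\em birth atoms} are those added by the trigger that creates it. We record three facts that can be read off the tgd's.
\begin{enumerate}
\item[(F1)] The chase adds no atoms over $\mathbf S$.
\item[(F2)] Every $X$-, $P$- or $Q$-atom added by the chase is a birth atom of its first argument.
\item[(F3)] A null of level $i$ born in round $n$ has all the atoms $U^i_j(z,a)$, $a\in D^I$, after round $n+c$. Before that round, the only $U^i$-atoms with $z$ as first argument are its birth atoms.
\end{enumerate}

\subsection{Counting the steps}

Put $\lambda_i=(i-1)(c+1)+1$, so that $\lambda_{L+1}=L(c+1)+1$. In the next three lemmas $\Sigma=\Sigma(\Pat,L,c)$.

\begin{lemma}\label{always}
The set $\Sigma$ is non-recursive, and $\steps_\Sigma(I)\leq L(c+1)+1$ for every instance $I$.
\end{lemma}

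\begin{proof}
Give rank $0$ to the symbols of $\mathbf S$, rank $\lambda_i$ to $X^i_j$, rank $\lambda_i+j-1$ to $W^i_j$, and rank $\lambda_i+c$ to $U^i_j$. Give rank $\lambda_{i+1}$ to $P^i_\gamma$ and $Q^i$, and rank $\lambda_{L+1}$ to $C_\gamma$. In each tgd the ranks increase from body to head. By induction on $n$, no atom of rank $n$ is added after round $n$. Hence every trigger has been fired by round $\lambda_{L+1}$, and Lemma~\ref{rounds} applies.
\end{proof}

The next lemma must hold for arbitrary instances, including those that already contain atoms over the new symbols.

\begin{lemma}\label{fast}
If $I$ is solvable, then $\steps_\Sigma(I)\leq 2c+L-1$.
\end{lemma}

\begin{proof}
Let $f$ be a solution on $A=D^I$. We select sets $Z_1,\ldots,Z_L$ of created nulls, where those in $Z_i$ have level $i$. Call $(z,\bar a)$ an {\em $i$-cell} if $\bar a\in A^m$, and either $X^i(z,\bar a)\subseteq I$, or $z\in Z_i$ and $\bar a$ is its address. We maintain the following invariant: each $z\in Z_i$ is born by round $c+i-1$, and if its address is $\bar a$, then its initial value is $f(\bar a)$.

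If $X^i(z,\bar a)\subseteq I$, then (wait) and (flood) give $z$ all values by round $c$. So the invariant implies that
\begin{equation}\label{cells}
X^i(z,\bar a),\,U^i(z,f(\bar a))\;\subseteq\;\Ch^{c+i-1}(I)\quad\mbox{for every $i$-cell $(z,\bar a)$.}
\end{equation}

Let $Z_1$ contain, for each address $\bar a$, the null created in round~1 by (start) with address $\bar a$ and value $f(\bar a)$. Suppose that $Z_i$ has been selected. Consider every constraint $\gamma$ and all $i$-cells $(z,\bar a)$ and $(z',\bar a')$ with $I\models\varphi_\gamma(\bar a,\bar a')$. By (\ref{cells}) and the choice of $f$, there is an option $\psi$ such that $\test^i_{\gamma,\psi}$ holds for these cells in $\Ch^{c+i-1}(I)$. If $i<L$, then for each address $\bar b$ the tgd (next) creates by round $c+i$ a null $z''$ with birth atoms
\[
P^i_\gamma(z'',z),\;Q^i(z'',z'),\;X^{i+1}(z'',\bar b),\;U^{i+1}(z'',f(\bar b)).
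\]
We put one such null into $Z_{i+1}$, which preserves the invariant. If $i=L$, then $C_\gamma(z,z')\in\Ch^{c+L}(I)$, and we select this atom.

Let $M$ be the closure under (wait) and (flood) of $I$, the birth atoms of the selected nulls, and the selected atoms. All selected nulls are born by round $c+L-1$, and the closure takes at most $c$ more rounds. Since also $c+L\leq 2c+L-1$, we have $M\subseteq\Ch^{2c+L-1}(I)$.

By construction $M$ satisfies (wait) and (flood), and every selected null has all values in $M$. Hence the nulls in $Z_1$ witness all triggers for (start). By (F1) and (F2), a match of $\test^i_{\gamma,\psi}$ in $M$ sends $(z,\bar x)$ and $(z',\bar x')$ to two $i$-cells whose addresses satisfy $\varphi_\gamma$ in $I$. If $i<L$, we have selected for these cells a null at every address, and this null witnesses (next) for every $\bar v$. If $i=L$, we have selected the atom required by (last). Thus $M\models\Sigma$, and Lemma~\ref{rounds} applies.
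\end{proof}

When there is no solution, the delay is incurred at every level.

\begin{lemma}\label{slow}
Let $I$ be ground and locally solvable, and let $B\subseteq D^I$. Suppose that no element of $B$ occurs in an $X$-atom of $I$, and that there is no solution on $B$. Then $\steps_\Sigma(I)=L(c+1)+1$.
\end{lemma}

\begin{proof}
Let $n\geq1$ and let $M$ be a model with $I\subseteq M\subseteq\Ch^n(I)$. By Lemmas~\ref{rounds} and~\ref{always} it suffices to show that $n\geq\lambda_{L+1}$. Note that $B\neq\emptyset$, as there is no solution on $B$.

An {\em $i$-sheet} is a family $(z_{\bar a})_{\bar a\in B^m}$ of created nulls, none born before round $\lambda_i$, such that $X^i(z_{\bar a},\bar a)\subseteq M$ for all $\bar a$. Since $M$ satisfies (start), it contains atoms $X^1(z_{\bar a},\bar a)$ for each $\bar a\in B^m$. These atoms are not in $I$, so by (F2) the elements $z_{\bar a}$ form a $1$-sheet.

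Suppose that we have an $i$-sheet, where $i\leq L$. Let $f(\bar a)$ be the initial value of $z_{\bar a}$. As $f$ is not a solution, there are $\gamma$ and $\bar a,\bar a'\in B^m$ with $I\models\varphi_\gamma(\bar a,\bar a')$, such that the pair $f(\bar a),f(\bar a')$ is not allowed for $(\gamma,\bar a,\bar a')$.

Call a trigger {\em critical} if its tgd is (next) or (last) for level $i$ and constraint $\gamma$, and it maps $z$ to $z_{\bar a}$ and $z'$ to $z_{\bar a'}$. By (F2), a critical trigger maps $\bar x$ to $\bar a$ and $\bar x'$ to $\bar a'$. It therefore cannot use both initial values, and must use a $U^i$-atom of $z_{\bar a}$ or $z_{\bar a'}$ that is not a birth atom. By (F3), no such atom is added before round $\lambda_i+c$. So no critical trigger is fired before round $\lambda_i+c+1=\lambda_{i+1}$.

On the other hand, $M$ satisfies (wait) and (flood), so $z_{\bar a}$ and $z_{\bar a'}$ have all values in $M$. By local solvability, $\test^i_{\gamma,\psi}$ holds for them in $M$, for some option $\psi$.

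If $i<L$, it follows that for each $\bar b\in B^m$ there is an element $z''_{\bar b}$ with
\[
P^i_\gamma(z''_{\bar b},z_{\bar a}),\;Q^i(z''_{\bar b},z_{\bar a'}),\;X^{i+1}(z''_{\bar b},\bar b)\;\subseteq\;M.
\]
None of these atoms is in $I$. By (F2) they are birth atoms of $z''_{\bar b}$, which was therefore created by a critical trigger. So the nulls $z''_{\bar b}$ form an $(i+1)$-sheet.

By induction we reach $i=L$. Then $C_\gamma(z_{\bar a},z_{\bar a'})\in M$. Only a critical trigger adds this atom, so $n\geq\lambda_{L+1}$.
\end{proof}

\subsection{Termination on a given instance}

\begin{theorem}\label{given}
Fix $k\geq2$. Given $\Sigma$ and a ground instance $I$, testing whether $\steps_\Sigma(I)\leq k$ is {\sf NEXPTIME}-complete. The problem is in {\sf NP} for every fixed $\Sigma$, and {\sf NP}-complete for some fixed $\Sigma$. Both lower bounds hold for non-recursive sets.
\end{theorem}

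\begin{proof}
If $\Sigma$ has size $s$, a round adds at most $s(n+1)^s$ atoms to an instance with $n$ atoms. For fixed $k$, the instance $\Ch^k(I)$ can thus be computed in exponential time, and in polynomial time if $\Sigma$ is fixed. We guess $M$ with $I\subseteq M\subseteq\Ch^k(I)$ and check $M\models\Sigma$ by exhaustive search, within the same bounds.

For hardness take $c=1$ and $L=k-1$. On a locally solvable ground instance over $\mathbf S$, Lemmas~\ref{fast} and~\ref{slow} give at most $k$ steps if the instance is solvable, and $2k-1>k$ steps otherwise. It remains to choose the patterns.

For {\sf NP}-hardness take $m=r=1$ and one constraint, with scope $E(x,x')$ and option $K(u,u')$. Let $I$ hold a graph in $E$, the inequality relation on three constants in $K$, and all elements in $D$. Then $I$ is locally solvable, and it is solvable if and only if the graph is 3-colourable.

For {\sf NEXPTIME}-hardness we use 3-colourability of a graph on $\{0,1\}^m$ whose edge relation is given by a circuit of NAND gates. This problem is {\sf NEXPTIME}-complete \cite{PY}. Let $D^I=\{0,1,2\}$ and let $K$ be inequality on this set. Let $I$ also hold the unary relations $\{0,1\}$ and $\{1\}$, and the table of NAND. We keep $r=1$ and the option $K(u,u')$. The scope says that $\bar x,\bar x'$ are Boolean and that the circuit outputs $1$, using one quantified variable and one atom for each gate. Again $I$ is locally solvable, and it is solvable if and only if the graph is 3-colourable.
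\end{proof}

\section{Undecidability of bounded termination}\label{undec}

We now turn to termination within $k$ steps on all instances. For the oblivious, semi-oblivious and standard chase, with the depth of a derivation in place of the number of steps, this problem is decidable \cite{DLMU18,DLMU21}; see \cite{BLMTUG} for complexity bounds. The next theorem is our main result. Let
\[
g(k)=\lfloor (k+3)^2/8\rfloor .
\]
Since $(k+3)^2-8(k+1)=(k-1)^2$, we always have $g(k)\geq k+1$.

\begin{theorem}\label{main}
Fix $k\geq2$. It is {\sf coRE}-hard to distinguish the sets $\Sigma$ with $\steps(\Sigma)\leq k$ from those with $g(k)\leq\steps(\Sigma)<\infty$. This holds for constant-free tgd's over a schema of unary and binary symbols that depends only on $k$, under either one of the following restrictions:
\begin{enumerate}
\item $\Sigma$ is non-recursive;
\item $\Sigma$ consists of a single tgd.
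\end{enumerate}
\end{theorem}

\subsection{The reduction}

\noindent{\bf Tiling systems}.
A {\em tiling system} $\Theta=(\Delta,H_\Theta,V_\Theta)$ consists of a finite set $\Delta$ and non-empty relations $H_\Theta,V_\Theta\subseteq\Delta\times\Delta$. A {\em tiling} of a subset of $\mathbb Z^2$ is a map $\theta$ from that subset to $\Delta$, such that $(\theta(i,j),\theta(i+1,j))\in H_\Theta$ and $(\theta(i,j),\theta(i,j+1))\in V_\Theta$ whenever both points belong to the subset. Deciding whether $\Theta$ tiles $\mathbb Z^2$ is {\sf coRE}-complete \cite{Be}. By K\"onig's lemma, $\Theta$ tiles $\mathbb Z^2$ if and only if it tiles $\{0,\ldots,n\}^2$ for every $n\geq1$.

\medskip\noindent{\bf The pattern}.
We use one pattern $\Ptile$ for all tiling systems. Its schema consists of $D$ and the binary symbols $E,H,V$. We take $m=4$ and $r=3$, and write $\bar x=(s,t,x,y)$ and $\bar u=(u,v,w)$, and likewise for the primed tuples. There are six constraints.

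\begin{center}
\begin{tabular}{lll}
 & Scope & Options\\
\hline\hline
$\gamma_1$ & $s=s',\ t=t',\ y=y',\ E(x,x')$ & $u=u'$;\quad $E(u',u)$;\quad $E(u,u')\wedge H(w,w')$\\
$\gamma_2$ & $s=s',\ t=t',\ x=x',\ E(y,y')$ & $v=v'$;\quad $E(v',v)$;\quad $E(v,v')\wedge V(w,w')$\\
$\gamma_3$ & $\bar x=\bar x',\ x=s$ & $u=s$\\
$\gamma_4$ & $\bar x=\bar x',\ x=t$ & $u=t$\\
$\gamma_5$ & $\bar x=\bar x',\ y=s$ & $v=s$\\
$\gamma_6$ & $\bar x=\bar x',\ y=t$ & $v=t$\\
\hline
\end{tabular}
\end{center}

For each pair $s,t$ there is a separate grid with points $(x,y)$. A point receives a tile $w$ and two pointers $u,v$ into the graph $E$. As $x$ moves from $s$ to $t$, the pointer $u$ must also move from $s$ to $t$. It may pause or go backwards freely, but it can advance only where the tiles fit. The same holds for $y$ and $v$.

Every instance is locally solvable for $\Ptile$. For $\gamma_1$ and $\gamma_2$ any two equal values are allowed, and for the other constraints we can use $(s,s,s)$ or $(t,t,t)$.

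The tiling system enters only through a conjunction $q_\Theta$. It has a variable $w_\delta$ and an atom $D(w_\delta)$ for each $\delta\in\Delta$, an atom $H(w_\delta,w_{\delta'})$ for each $(\delta,\delta')\in H_\Theta$, and an atom $V(w_\delta,w_{\delta'})$ for each $(\delta,\delta')\in V_\Theta$.

The following lemma handles arbitrary graphs. The map $p$ in it is the well-known retraction of a reflexive graph onto a shortest path; see \cite{HN} for background.

\begin{lemma}\label{fold}
Let $(A,E)$ be a directed graph and $s,t\in A$. There are maps $p:A\to A$ and $\ell:A\to\mathbb Z$, with $p(s)=s$ and $p(t)=t$, such that every edge $(a,a')$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $p(a)=p(a')$;
\item[(b)] $(p(a'),p(a))\in E$;
\item[(c)] $(p(a),p(a'))\in E$ and $\ell(a')=\ell(a)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Components and distances are taken in the underlying undirected graph. If $s$ and $t$ lie in different components, let $p$ be $s$ on the component of $s$ and $t$ elsewhere, and let $\ell=0$. Then (a) always holds.

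Otherwise let $s=a_0,\ldots,a_d=t$ be a shortest path. Put $\ell_0=0$. Put $\ell_{j+1}=\ell_j+1$ if $(a_j,a_{j+1})\in E$, and $\ell_{j+1}=\ell_j-1$ if not. In the latter case $(a_{j+1},a_j)\in E$. For $a\in A$ let $\iota(a)$ be the minimum of $d$ and the distance from $s$ to $a$, which may be infinite. Define $p(a)=a_{\iota(a)}$ and $\ell(a)=\ell_{\iota(a)}$. Then $p$ fixes $s$ and $t$.

For an edge $(a,a')$ we have $|\iota(a)-\iota(a')|\leq1$. If the two numbers are equal, then (a) holds. If $\iota(a)=j$ and $\iota(a')=j+1$, then (c) holds when $(a_j,a_{j+1})\in E$, and (b) holds otherwise. If $\iota(a)=j+1$ and $\iota(a')=j$, then (b) holds when $(a_j,a_{j+1})\in E$, and (c) holds otherwise.
\end{proof}

\begin{lemma}\label{yes}
If $\Theta$ tiles $\mathbb Z^2$ and $q_\Theta$ maps into $I$, then $I$ is solvable for $\Ptile$.
\end{lemma}

\begin{proof}
Let $A=D^I$. Composing a tiling with a match of $q_\Theta$ gives a map $\theta:\mathbb Z^2\to A$ such that $H(\theta(i,j),\theta(i+1,j))$ and $V(\theta(i,j),\theta(i,j+1))$ are in $I$ for all $i,j$. For $s,t\in A$, let $p_{st}$ and $\ell_{st}$ be given by Lemma~\ref{fold} for the graph $(A,E^I\cap A^2)$. Define
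\[
f(s,t,x,y)=\big(\,p_{st}(x),\;p_{st}(y),\;\theta(\ell_{st}(x),\ell_{st}(y))\,\big).
\]
Cases (a), (b) and (c) give the three options of $\gamma_1$, and likewise those of $\gamma_2$. The other constraints hold because $p_{st}$ fixes $s$ and $t$.
\end{proof}

For the converse, fix $L$ and $c$, and let $n\geq1$. Regard the numbers in $B=\{0,\ldots,n\}$, the tiles, and two further elements $o$ and $e$ as distinct constants. Put $A=B\cup\Delta\cup\{o\}$. The ground instance $I_{\Theta,n}$ consists of
\begin{itemize}
\item $D(a)$ for $a\in A$, and $E(j,j+1)$ for $0\leq j<n$;
\item $H(\delta,\delta')$ for $(\delta,\delta')\in H_\Theta$, and $V(\delta,\delta')$ for $(\delta,\delta')\in V_\Theta$;
\item $E(o,o)$, and all atoms of the form $X^i_j(e,o)$, $W^i_j(e,o)$, and $U^i_j(e,a)$ with $a\in A$.
\end{itemize}
The last group is needed only for the case of a single tgd. It ensures that every body in $\Sigma(\Ptile,L,c)$ maps into $I_{\Theta,n}$. For a test, send $z,z'$ to $e$, send $w,w'$ to a pair in $H_\Theta$ or $V_\Theta$ as required, and send all other variables to $o$. The remaining bodies and $q_\Theta$ clearly have matches too.

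\begin{lemma}\label{no}
If $\Theta$ does not tile $\{0,\ldots,n\}^2$, then $I_{\Theta,n}$ has no solution on $B$.
\end{lemma}

\begin{proof}
Suppose that $f$ is a solution on $B$, and write $f(0,n,i,j)=(u_{i,j},v_{i,j},w_{i,j})$. Fix $j$. Constraints $\gamma_3$ and $\gamma_4$ give $u_{0,j}=0$ and $u_{n,j}=n$. By $\gamma_1$, the elements $u_{i,j}$ and $u_{i+1,j}$ are equal or adjacent in $E$. Hence they all lie in $B$, and consecutive ones differ by at most one. Since $n$ moves lead from $0$ to $n$, we get $u_{i,j}=i$ for all $i$. This excludes the first two options of $\gamma_1$, so $(w_{i,j},w_{i+1,j})\in H_\Theta$ for $i<n$. The same argument with $\gamma_2,\gamma_5,\gamma_6$ gives $(w_{i,j},w_{i,j+1})\in V_\Theta$ for $j<n$. Thus $(i,j)\mapsto w_{i,j}$ tiles the square.
\end{proof}

It remains to switch the dependencies off on instances that do not contain the tiles. Let $\Sigma=\{\alpha_j\rightarrow\exists\bar z_j\,\beta_j : 1\leq j\leq l\}$ and let $q$ be a conjunction of atoms. Rename variables so that no two of the tgd's share one, and none is shared with $q$. Define
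\[
\Sigma^q=\{\,q,\alpha_j\rightarrow\exists\bar z_j\,\beta_j : 1\leq j\leq l\,\},
\qquad
\Sigma^q_{\wedge}=\{\,q,\alpha_1,\ldots,\alpha_l\rightarrow\exists\bar z_1,\ldots,\bar z_l\;\beta_1,\ldots,\beta_l\,\}.
\]
An instance is {\em live} for $\Sigma^q$ if $q$ maps into it, and {\em live} for $\Sigma^q_\wedge$ if $q$ and all the $\alpha_j$ map into it.

\begin{lemma}\label{guard}
Let $\Sigma'$ be $\Sigma^q$ or $\Sigma^q_\wedge$. If $I$ is live for $\Sigma'$, then $\steps_{\Sigma'}(I)=\steps_\Sigma(I)$. Otherwise $\steps_{\Sigma'}(I)=0$.
\end{lemma}

\begin{proof}
On an instance that is not live there are no $\Sigma'$-triggers. Let $J$ be live. Every $\Sigma$-trigger on $J$ extends to a $\Sigma'$-trigger on $J$, and every $\Sigma'$-trigger restricts to $\Sigma$-triggers. As the tuples $\bar z_j$ are disjoint, it follows for every $K\supseteq J$ that some $\Sigma$-trigger on $J$ is active on $K$ if and only if some $\Sigma'$-trigger on $J$ is.

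In particular $J\models\Sigma$ if and only if $J\models\Sigma'$. Moreover, by $(*)$, firing the active $\Sigma$-triggers on $J$ and firing the active $\Sigma'$-triggers on $J$ give homomorphically equivalent instances. Their cores are isomorphic and again live. So the two core chase sequences agree up to isomorphism and stop together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first choose $L,c\geq1$ with $2c+L-1=k$ and $L(c+1)+1\geq g(k)$. For $k=2$ take $L=c=1$. For $k\geq3$ let $d=\lfloor(k+5)/4\rfloor$, $c=d-1$ and $L=k+3-2d$. Then $c\geq1$, $L\geq(k+1)/2$ and $2c+L-1=k$. Since $|k+3-4d|\leq2$, we have
\[
L(c+1)+1=\frac{(k+3)^2-(k+3-4d)^2}{8}+1\;\geq\; g(k).
\]

Let $\Sigma=\Sigma(\Ptile,L,c)$. Given $\Theta$, let $q=q_\Theta$, and let $\Sigma_\Theta$ be $\Sigma^q$ for part~1 and $\Sigma^q_\wedge$ for part~2. The set $\Sigma^q$ is non-recursive, since $q$ uses only symbols of rank $0$. In both cases $\steps(\Sigma_\Theta)\leq L(c+1)+1$, by Lemmas~\ref{always} and~\ref{guard}.

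Suppose that $\Theta$ tiles $\mathbb Z^2$. By Lemma~\ref{yes} every live instance is solvable. Lemmas~\ref{fast} and~\ref{guard} give $\steps(\Sigma_\Theta)\leq k$.

Otherwise $\Theta$ fails to tile $\{0,\ldots,n\}^2$ for some $n\geq1$. The instance $I_{\Theta,n}$ is ground, live and locally solvable, and no element of $B$ occurs in its $X$-atoms. Lemmas~\ref{no}, \ref{slow} and~\ref{guard} give $\steps_{\Sigma_\Theta}(I_{\Theta,n})=L(c+1)+1\geq g(k)$.
\end{proof}

For $k=2$, the set $\Sigma(\Ptile,1,1)$ consists of (start), one tgd (flood), and ten tgd's (last). Only the first of these has an existential variable.

\subsection{Consequences}

\begin{corollary}\label{complete}
For every $k\geq2$, the membership problem for $\ct{k}$ is {\sf coRE}-complete. This remains true for non-recursive sets, and also for single tgd's.
\end{corollary}

\begin{proof}
Hardness follows from Theorem~\ref{main}, since $g(k)>k$. The complement is enumerated by running $k$ steps of the core chase on every instance in turn.
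\end{proof}

For a non-recursive set, the ranks of the symbols give an upper bound on the number of steps. No computable bound is always close to the true value.

\begin{corollary}
There is no constant $\kappa$ and computable function $F$ such that $\steps(\Sigma)\leq F(\Sigma)\leq\kappa\cdot\steps(\Sigma)$ for all non-recursive $\Sigma$.
\end{corollary}

\begin{proof}
Choose $k\geq2$ with $g(k)>\kappa k$. Then $\Theta$ would tile $\mathbb Z^2$ if and only if $F(\Sigma_\Theta)\leq\kappa k$.
\end{proof}

Finally, the small witnesses of Theorem~\ref{one} and of \cite{DLMU18,DLMU21} have no counterpart beyond the first step of the core chase.

\begin{corollary}
Let $k\geq2$. There is no computable function $F$ such that every non-recursive $\Sigma\notin\ct{k}$ has an instance $I$ with at most $F(\Sigma)$ atoms and $\steps_\Sigma(I)>k$.
\end{corollary}

\begin{proof}
Over the schema of $\Sigma$ there are finitely many such instances, up to renaming the elements that do not occur in $\Sigma$. Testing them all would contradict Corollary~\ref{complete}.
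\end{proof}

\section{Conclusions}\label{concl}

The undecidability of uniform termination of the core chase \cite{GO13} survives when the chase is limited to two steps, even for non-recursive dependencies, and it fails when the limit is one step. In this respect the core chase differs from the oblivious, semi-oblivious and standard chase, for which every fixed bound can be tested. On a given ground instance the complexity jumps at the same point, from $\Pi^p_2$ to {\sf NEXPTIME} in combined complexity.

We have not determined whether the quadratic gap in Theorem~\ref{main} is the largest possible. Our reduction also uses unguarded bodies and heads with several atoms, so it does not settle membership in $\ct{k}$ for guarded tgd's or for tgd's with a single head atom.

\end{document}
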